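# Scheduling task trees with spare memory: nearly tight bounds on the loss in makespan

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the execution of a tree of $n$ tasks on $p$ processors that share a memory of size $M$. Three quantities bound the makespan from below: the work divided by $p$, the critical path, and the memory–time area of the tasks divided by $M$. We determine, up to a factor $(\log n)^{o(1)}$, how far the optimal makespan can be from these bounds when $M$ exceeds the optimal sequential memory by at least a fixed factor greater than one.

The main result is unconditional. For every $\varepsilon>0$ there are $\delta>0$ and arbitrarily large instances on which every schedule is $(\log n)^{1-\varepsilon}$ times longer than all three bounds, although $M$ is at least $(\log n)^{\delta}$ times the sequential memory. These instances are binary trees with unit weights. Conversely, we give a list scheduling algorithm for arbitrary weighted trees that respects any cap above the sequential memory. It is within a factor $O(\log n)$ of the three bounds when the cap exceeds the sequential memory by a fixed factor greater than one.

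**Keywords:** scheduling, memory cap, task trees, pebble game, lower bounds.

## 1 Introduction

When memory is not a concern, the parallel execution time of a task graph is well understood. Any list schedule on $p$ processors finishes within $W/p+D$, where $W$ is the total work and $D$ the length of the critical path [7, 11]. Each of the two terms is a lower bound, so these two numbers predict the optimal makespan within a factor of two. One would like an equally simple prediction for applications whose data barely fit in memory.

We consider this question for trees of tasks that exchange files through a shared memory, in the model of Marchal, Sinnen and Vivien [17]. They proved that makespan and peak memory cannot both be kept within constant factors of their separate optima. They also proposed to look for algorithms that receive a memory cap as part of their input.

Their impossibility proof is an averaging argument. Each task occupies some memory for some time, and a memory of size $M$ needs time $A/M$ to accommodate a total area $A$. This suggests a natural extension of the list scheduling bound: if $M$ is comfortably larger than the memory $M_{seq}$ of the best sequential traversal, is there always a schedule of makespan $O(W/p+D+A/M)$? We show that the answer is no, and we find the size of the loss. Our contributions are the following.

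- **A lower bound** (Theorem 1 and Corollary 1). For every $\varepsilon>0$, the loss can reach $(\log n)^{1-\varepsilon}$ on binary trees with unit weights. This holds even with $M\ge(\log n)^\delta M_{seq}$, where $\delta>0$ depends on $\varepsilon$.
- **An algorithm** (Theorem 2). For every weighted tree and every cap $M>M_{seq}$, it never exceeds the cap and achieves
$$C_{\max}\le \frac Wp+D+\frac{(1+\ln n)\,A}{\big(\sqrt M-\sqrt{M_{seq}}\big)^2}.$$
- **The resulting characterization** (Corollary 2). For every fixed $\beta>1$, the worst loss over caps $M\ge\beta M_{seq}$ lies between $(\log n)^{1-o(1)}$ and $O(\log n)$.

Section 2 discusses earlier work and Section 3 defines the model. The lower bound is proved in Section 4. The algorithm is presented and analyzed in Section 5.

## 2 Background and Related Work

### 2.1 Sparse matrix factorization

Task trees with large files arise as the assembly trees of multifrontal solvers. A sequential traversal of minimum memory can be computed in time $O(n^2)$ [12, 15]. The priorities of Section 5 are inspired by the hills and valleys of Liu's algorithm [15].

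The closest earlier work is [17] and its extension by Eyraud-Dubois et al. [9], which states the area bound explicitly. The latter paper deduces from it that a makespan ratio $\alpha$ and a memory ratio $\beta$ must satisfy $\alpha\beta\ge p$ for general weights, and $\alpha\beta\ge 2p/(\lceil\log p\rceil+2)$ for unit weights. A separate argument gives $\beta\ge p-1$ when the makespan must be exactly optimal. Heuristics that respect a memory cap appear in [9] and in the work of Aupy, Brasseur and Marchal [3], and memory-aware mappings for solvers are studied in [1]. To our knowledge, these works neither give a polylogarithmic makespan guarantee under a cap nor decide whether the three lower bounds can be met within a constant factor using $O(M_{seq})$ memory.

### 2.2 Workflows and multithreaded programs

For general graphs, one can add dependencies until every execution fits in memory [16], or test each placement against a memory profile [14]. These methods guarantee that the schedules they return respect the cap, and their makespans are evaluated experimentally. Other schedulers guarantee time $O(W/p+D)$ and bound the memory instead. For a sequential space $S_1$, they use space $O(pS_1)$ on strict computations [5], or $S_1+O(pD)$ when each unit task allocates $O(1)$ space [4].

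### 2.3 Pebble games and gap constructions

Sequential pebbling of trees goes back to Sethi and Ullman [19]. Recent variants allow several processors and a slow memory [6], or weighted outputs shared by several consumers [13].

Our lower bound borrows the idea of jobs that act at widely separated frequencies. It was used for job shops by Feige and Scheideler [10] and by Mastrolilli and Svensson [18]. It also underlies the logarithmic gap of Augustine, Banerjee and Irani [2] for strip packing with precedence constraints. That gap relies on tasks that take the whole resource, whereas ours must survive a polylogarithmic surplus of memory. We obtain this by composing a construction with itself, which is a standard way to amplify a gap, and we control the composition with an entropy inequality.

## 3 Model and objectives

### 3.1 Application model

The application is a rooted tree with $n$ nodes. Node $v$ has a processing time $w_v>0$, an execution file of size $n_v\ge0$, and a file of size $f_v\ge 0$ on the edge to its parent. While it runs, it needs memory
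$$m_v=n_v+f_v+\sum_{c\text{ child of }v}f_c .$$

In [17], children run before their parent. Reversing time preserves makespan and peak memory [12], and we use the reversed direction throughout. Thus the root starts at time $0$, and a node becomes *ready* when its parent completes. The file of $v$ is in memory from the start of its parent to the completion of $v$. The file of the root, like every execution file, is in memory only while its own task runs.

In the *Pebble Game model*, $w_v=f_v=1$ and $n_v=0$ for all $v$. A tree is *binary* if each node has at most two children.

### 3.2 Platform model and objectives

Tasks run without preemption on $p$ identical processors with one shared memory. Let $M_{seq}$ be the minimum peak memory on one processor; we assume $M_{seq}>0$. For $M\ge M_{seq}$, let $C^*(p,M)$ be the minimum makespan of a schedule with peak memory at most $M$.

Let $W=\sum_v w_v$ and $A=\sum_v w_vm_v$, and let $D$ be the largest total processing time of a root-to-leaf path. Then
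$$C^*(p,M)\ \ge\ LB(p,M):=\max\{W/p,\ D,\ A/M\}.$$
In the Pebble Game model, $W=n$ and $A=2n-1$.

## 4 A lower bound in the Pebble Game model

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are a constant $q$ and arbitrarily large binary trees in the Pebble Game model, each with an integer $M_0$, such that*
$$M_{seq}\le M_0,\qquad D\le n/M_0,\qquad M_0\ge(\ln n)^{1-\varepsilon},$$
*and the following holds. For every $\beta\ge1$ and any number of processors, every schedule with peak memory at most $\beta M_0$ has*
$$C_{\max}\ \ge\ \frac{n}{\beta^{q}M_0^{\varepsilon}} .$$

On these trees the three lower bounds allow a speedup of order $M_0$. With memory $O(M_0)$, the actual speedup is only $O(M_0^\varepsilon)$.

The construction has a slow track and a fast track, each with $r$ stages. Work in slow stage $i$ keeps launching short computations that pass through fast stages $i,\dots,r$. If the slow track is occupied down to stage $i+k$ at that time, about $r+k$ stages are in memory. Overlapping many stages therefore costs a factor greater than one in memory. We make these factors multiply by using the same construction for each stage.

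Fix an integer $h\ge 6/\varepsilon$ and set
$$r=2^{h^2},\qquad \eta=1/h,\qquad q=r/\eta .$$
The trees are indexed by an integer $d$, taken sufficiently large in terms of $h$.

### 4.1 The trees

**Blocks.** A *block* $B$ is a finite ordered set of *types*. Its first type is its *entry* and its last type is its *exit*. It carries a probability distribution $\omega_B$ on its types. Each type $b$ other than the entry also carries a probability distribution $P_b$ on the earlier types of the block.

The block of rank $0$ has two types $a<b$, with $\omega_B(a)=1$ and $P_b(a)=1$.

The block of rank $j\ge1$ consists of $2r$ disjoint copies of the block of rank $j-1$, called its *sub-blocks*, followed by a new exit $z$. The order is
$$S_1<\dots<S_r<F_1<\dots<F_r<z .$$
The distributions $P_b$ inside the sub-blocks are kept. The missing ones are defined as follows.

- For the entry of $S_i$, $i\ge2$: mass $1$ on the exit of $S_{i-1}$.
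- For the entry of $F_i$: mass $\omega_{S_i}(a)/i$ on each $a\in S_i$ and, if $i\ge2$, mass $1-1/i$ on the exit of $F_{i-1}$.
- For $z$: mass $1-\eta$ on the exit of $S_r$ and mass $\eta$ on the exit of $F_r$.

Finally, $\omega_B=\sum_J\sigma(J)\,\omega_J$, where $J$ ranges over the sub-blocks and
$$\sigma(S_i)=\frac1r\Big(1-\frac{\eta i}{r}\Big),\qquad \sigma(F_i)=\frac{\eta i}{r^2}.$$
These weights sum to $1$. Only the entries of rank-$0$ blocks have positive $\omega_B$; in particular, no exit does.

**Chains.** Number the types of the block of rank $d$ as $1,\dots,L$, and write $\omega$ for its distribution. Let
$$\Lambda=r!\,(hr^2)^{3d}.$$
The tree begins with a path of $\Lambda$ *fork nodes*, the *trunk*. A chain of type $1$ hangs from each of them.

A *chain* of type $a$ is a path made of a *head*, then $\omega(a)\Lambda^{L+1-a}$ *work nodes*, with fork nodes inserted as follows. For each $b$ with $P_b(a)>0$, cut the work nodes into $P_b(a)\Lambda^{b-a}$ consecutive *segments* of equal length. After each segment, and before the next work node, insert a fork node. Give this fork the head of a new chain of type $b$ as a child. We speak of the segment and the fork *of* that new chain. If $\omega(a)=0$, the segments are empty and the forks simply follow the head. Forks inserted at the same place are ordered arbitrarily.

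All these numbers are integers. Each $\sigma(J)$ is a multiple of $1/(hr^2)$, so $\omega(a)$ and $P_b(a)$ are multiples of $1/\Lambda$. A segment has length $\Lambda^{L+1-b}\omega(a)/P_b(a)$. When $\omega(a)>0$, the ratio $\omega(a)/P_b(a)$ equals $\omega(a)$ if $b$ is the exit of a rank-$0$ block, and equals $i\,\omega(S_i)$ if $b$ is the entry of some $F_i$. Both are multiples of $1/\Lambda$. In the second case the segment length does not depend on $a\in S_i$.

The tree is binary. By induction on $b$, it has exactly $\Lambda^b$ chains of type $b$. Hence it has $\omega(a)\Lambda^{L+1}$ work nodes in chains of type $a$, and $\Lambda^{L+1}$ work nodes in all. Set $M_0=3(r+1)^d$.

**Lemma 1.** *We have $n\le2\Lambda^{L+1}$, $D\le n/M_0$ and $M_{seq}\le M_0$. For fixed $h$, $\ln n=\Theta(d(2r)^d)$.*

*Proof.* **Size.** Each chain accounts for one head and one fork, so $n=\Lambda^{L+1}+2\sum_{a\le L}\Lambda^a\le2\Lambda^{L+1}$. The number of types satisfies $L_0=2$ and $L_j=2rL_{j-1}+1$, whence $(2r)^d\le L\le3(2r)^d$. Also $\ln\Lambda=\Theta(d)$.

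**Critical path.** A root-to-leaf path meets at most one chain of each type. There are at least $\Lambda$ chains of each type, all of the same length. Thus $D\le\Lambda+n/\Lambda\le2n/\Lambda\le n/M_0$.

**Sequential memory.** Let $k_j$ be the largest number of chains that a root-to-leaf path meets within a block of rank $j$. Such a path visits at most $r+1$ sub-blocks. Hence $k_0=2$ and $k_j\le(r+1)k_{j-1}+1$, which gives $k_d\le(2+1/r)(r+1)^d$.

Traverse the tree depth first, taking the hanging chain first at each fork. The running node needs at most three files. At most one more file waits on the trunk and on each ancestor chain. So $M_{seq}\le k_d+3\le M_0$. ∎

### 4.2 Stable chains

In Sections 4.2 and 4.3 we fix a schedule with peak memory at most $m\le M_0^2$. We may replace every start time by its integer part. This preserves the dependencies and does not increase the makespan. It does not increase the peak memory either, because the files present during step $t$ are those originally present just before time $t+1$. Let $t(v)$ be the step of node $v$.

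The *birth* $\tau(c)$ of a chain $c$ is the step of its fork. The chain is *live* from its birth to the step of its last node, both included. A live chain has the file of one of its own nodes in memory, so at most $m$ chains are live at any step.

The *region* of $c$ consists of the subtree rooted at its head and of the path from the first node of its segment to its fork. This path is just the fork if the segment is empty or if $c$ has type $1$. The *span* of $c$ is the smallest interval containing the steps of all nodes of its region. A chain of type $b$ is *stable* if, for each $a<b$, the number of live chains of type $a$ is constant on its span.

The *lineage* of $c$ is the sequence formed by $c$, the chain from which it hangs, and so on up to a chain of type $1$.

**Lemma 2.** *Let $c$ be a uniformly random chain of a given type.*

1. *The types in its lineage form a Markov chain that moves from $b$ to $a$ with probability $P_b(a)$. Given that type $a$ occurs, the lineage's chain of type $a$ is uniform among the chains of that type.*
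2. *The lineage contains an unstable chain with probability at most $\rho:=4mL/\Lambda$.*

*Proof.* A fraction $P_b(a)$ of the chains of type $b$ hang from chains of type $a$, and every chain of type $a$ carries equally many. Iterating this observation gives the first claim.

The regions of the chains of type $b$ are pairwise disjoint. Each has a file in memory at every step $t$ of its span. To see this, follow the path from the top node of the region to its last executed node, and take the first node $v$ with $t(v)\ge t$. Therefore a step belongs to at most $m$ spans of type $b$.

The span of an unstable chain of type $b$ contains the birth or the last step of a chain of smaller type. There are at most $2\sum_{a<b}\Lambda^a\le4\Lambda^{b-1}$ such steps. So at most a fraction $4m/\Lambda$ of the chains of each type are unstable. The second claim follows from the first by a union bound. ∎

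Since $m\le9(r+1)^{2d}$, $L\le3(2r)^d$ and $\Lambda\ge r^{6d}$, we have $\rho\le108\,r^{-2d}$. For large $d$, independently of the schedule,
$$q\rho\ln(r^2m)\le1. \tag{1}$$

### 4.3 Parallelism versus memory

We first measure how far an occupancy vector is from being evenly spread over exactly its first $i-1$ coordinates. Let $x=(x_1,\dots,x_r)$ be nonnegative, with sum $|x|$. Put $\Pi_0=1$ and, for $1\le k<r$,
$$\Pi_k=\prod_{l=1}^k\frac{k\,x_l}{|x|},$$
with $\Pi_k=0$ if $|x|=0$. For $1\le i\le r$, define
$$g_i(x)=\min\{\ln r,\ -\ln\Pi_{i-1}\}.$$
The next lemma says that only a few of the $g_i(x)$ can be small, and that a large $g_i(x)$ costs memory. Its first part is in the spirit of Carleman's inequality.

**Lemma 3.**

1. *We have $g_i(x)\ge0$ and $\sum_{i=1}^re^{-g_i(x)}\le2+e(1+\ln r)$.*
2. *If $x_1,\dots,x_{i-1}$ and $y_i,\dots,y_r$ are positive, then*
$$\ln\Big(|x|+\sum_{l\ge i}y_l\Big)\ \ge\ \ln r+\frac1r\Big(\sum_{l<i}\ln x_l+\sum_{l\ge i}\ln y_l+g_i(x)\Big).$$

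*Proof.* The first part is clear if $|x|=0$. Otherwise scale $x$ so that $|x|=1$, and let $Q_k=x_1+\dots+x_k$. The AM–GM inequality gives $\Pi_k\le Q_k^k\le1$, so $g_i(x)\ge0$. For $k\ge2$ it also gives
$$\Pi_k\le k^k\Big(\frac{Q_{k-1}}{k-1}\Big)^{k-1}x_k\le e\,k\,Q_{k-1}^{k-1}x_k\le e\,\varphi(Q_{k-1})\,x_k,$$
where $\varphi(Q)=1+Q+\dots+Q^{r-1}$. The final bound holds for $k=1$ as well. As $\varphi$ is increasing,
$$\sum_{k\ge1}\Pi_k\le e\int_0^1\varphi\le e(1+\ln r).$$
It remains to use $e^{-g_i(x)}\le1/r+\Pi_{i-1}$ and $\Pi_0=1$.

For the second part with $i\ge2$, apply AM–GM to $y_i,\dots,y_r$ and $i-1$ copies of $|x|/(i-1)$. The product of these copies is $x_1\cdots x_{i-1}/\Pi_{i-1}$. For $i=1$ we have $g_1(x)=0$, and AM–GM applied to the $y_l$ suffices. ∎

Let $B$ be a block of any rank occurring in the construction. Let $X_B(t)$ be the number of chains live at step $t$ whose type is in $B$ and is not the exit of $B$. A *work node of $B$* is a work node of a chain whose type is in $B$. Define
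$$\mu(B)=\mathbb E\ln X_B(\tau(c)),\qquad \nu(B)=H\big(u\mid t(u)\big).$$
Here $c$ is a uniform chain of the exit type of $B$, $u$ is a uniform work node of $B$, and $H$ is entropy with natural logarithms.

The chain from which $c$ hangs is live at $\tau(c)$, so $1\le X_B(\tau(c))\le m$. The quantity $\nu(B)$ is the expected logarithm of the number of work nodes of $B$ executed at step $t(u)$. Thus $\mu$ measures memory and $\nu$ measures parallelism.

We use the chain rule for entropy, and Gibbs' inequality [8] in the following form: for a random variable $Y$ on a finite set and a real function $\gamma$,
$$H(Y)\le\mathbb E\,\gamma(Y)+\ln\sum_ye^{-\gamma(y)}.$$

**Lemma 4.** *Every block $B$ of rank $j$ satisfies*
$$\nu(B)\le q\big(\mu(B)-j\ln r\big)+3hj+1 .$$

*Proof.* We use induction on $j$.

**Rank 0.** Work nodes executed at the same step lie in distinct live chains, so $\nu(B)\le\mathbb E\ln X_B(t(u))$. Let $c$ be the chain of the exit type whose segment contains $u$. It is uniform, and $X_B(t(u))=X_B(\tau(c))$ when it is stable. By Lemma 2 and (1),
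$$\nu(B)\le\mu(B)+\rho\ln m\le q\mu(B)+1 .$$

Now let $j\ge1$. Write $x(t)=(X_{S_1}(t),\dots,X_{S_r}(t))$, let $u_i$ be a uniform work node of $S_i$, and set
$$\Gamma=\frac1r\sum_{i=1}^r\mathbb E\,g_i\big(x(t(u_i))\big).$$
We show that $\Gamma$ bounds the gain in parallelism from above and the cost in memory from below.

**Upper bound on the parallelism.** Let $J$ be the sub-block containing a uniform work node $u$ of $B$. It has distribution $\sigma$, and given $J$ the node $u$ is uniform among the work nodes of $J$. The chain rule gives
$$\nu(B)=H\big(J\mid t(u)\big)+\sum_J\sigma(J)\nu(J).$$

For each step $t$, apply Gibbs' inequality to the distribution of $J$ given $t(u)=t$, with $\gamma(S_i)=g_i(x(t))$ and $\gamma(F_i)=\ln r$. By Lemma 3,
$$\sum_Je^{-\gamma(J)}\le3+e(1+\ln r)\le6(1+\ln r).$$
Now average over $t$. Since $g_i\ge0$, $\sigma(S_i)\le1/r$ and $\sum_i\sigma(F_i)\le\eta$, we obtain
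$$\nu(B)\le\sum_J\sigma(J)\nu(J)+\Gamma+\eta\ln r+\ln\big(6(1+\ln r)\big). \tag{2}$$

**Lower bound on the memory.** Let $c$ be a uniform chain of the exit type of $B$. Say that its lineage *crosses* a sub-block $J$ if it contains a chain $c_J$ of the exit type of $J$. A lineage can leave a sub-block only through its entry. By Lemma 2, exactly one of the following cases occurs.

- *Case $0$*, with probability $1-\eta$. The lineage crosses $S_1,\dots,S_r$.
- *Case $i$*, for $1\le i\le r$, with probability $\frac\eta i\prod_{l=i+1}^r(1-\frac1l)=\frac\eta r$. The lineage crosses $S_1,\dots,S_{i-1}$ and $F_i,\dots,F_r$. Its chain $c'$ of the entry type of $F_i$ hangs from a chain whose type is in $S_i$.

In every case exactly $r$ sub-blocks are crossed. Summing over the cases, $J$ is crossed with probability $r\sigma(J)$. Given that it is crossed, $c_J$ is uniform.

In case $i\ge1$, choose a uniform node $u$ in the segment of $c'$, and let $G=g_i(x(t(u)))$. In case $0$, let $G=0$. Given case $i$, the chain $c'$ is uniform among the chains of its type that hang from $S_i$. Their segments have equal lengths and partition the work nodes of $S_i$. So $u$ is then distributed as $u_i$, and $\mathbb EG=\eta\Gamma$.

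Consider the random variable
$$R=\ln r+\frac1r\Big(\sum_{J\text{ crossed}}\ln X_J(\tau(c_J))+G\Big).$$
It satisfies $R\le\ln(r^2m)$ and, because $q=r/\eta$,
$$\mathbb ER=\ln r+\sum_J\sigma(J)\mu(J)+\Gamma/q .$$

Suppose that all chains of the lineage are stable, and let $t=\tau(c)$. This step lies in the span of each of them. For every crossed $J$, the types counted by $X_J$ precede the type of $c_J$, so
$$X_J(t)=X_J(\tau(c_J))\ge1.$$
In case $i\ge1$, the step $t(u)$ also lies in the span of $c'$. All types of $S_1,\dots,S_r$ precede the type of $c'$, so $x(t)=x(t(u))$.

Moreover, $X_B(t)\ge\sum_JX_J(t)$, where the sum is over all $2r$ sub-blocks. We conclude that $\ln X_B(t)\ge R$. In case $0$ this follows from AM–GM. In case $i$ it follows from the second part of Lemma 3, with $y_l=X_{F_l}(t)$.

If some chain of the lineage is unstable, we still have $\ln X_B(\tau(c))\ge0$. Therefore
$$\mu(B)\ge\ln r+\sum_J\sigma(J)\mu(J)+\Gamma/q-\rho\ln(r^2m). \tag{3}$$

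**Combining the bounds.** Subtract $q$ times (3) from (2). The term $\Gamma$ cancels. Using (1) and $\ln r=h^2\ln2$, we get
$$\nu(B)-q\mu(B)\le\sum_J\sigma(J)\big(\nu(J)-q\mu(J)\big)-q\ln r+\Big[h\ln2+\ln\big(6(1+h^2\ln2)\big)+1\Big].$$
The bracket is at most $3h$ for all $h\ge2$. The induction hypothesis, applied to the sub-blocks, completes the proof. ∎

### 4.4 Lower bound on the makespan

*Proof of Theorem 1.* Lemma 1 gives $M_{seq}\le M_0$ and $D\le n/M_0$. Since $2r=r^{1+1/h^2}$ and $M_0\ge r^d$, it also gives $\ln n\le M_0^{1+1/h}$ for large $d$. Hence $M_0\ge(\ln n)^{1-\varepsilon}$.

Consider a schedule with peak memory at most $m=\beta M_0$. If $\beta>M_0$, then at most $m\le\beta^q$ tasks run at a time, and the claim follows.

Otherwise $m\le M_0^2$, and Lemma 4 applies to the block $B$ of rank $d$. Using $\mu(B)\le\ln m$ and $q\ln(1+1/r)\le h$, we obtain
$$\nu(B)\le q\ln(3\beta)+4hd+1.$$
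For a uniform work node $u$, the step $t(u)$ takes at most $C_{\max}$ values. Thus
$$\ln(n/2)\le H(u)=H(t(u))+\nu(B)\le\ln C_{\max}+\nu(B),$$
and so
$$C_{\max}\ge\frac{n}{2e\,3^q\,e^{4hd}\,\beta^q}.$$
Finally, $M_0^\varepsilon\ge r^{6d/h}=64^{hd}$. As $64>e^4$, this exceeds $2e\,3^qe^{4hd}$ for large $d$. ∎

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and arbitrarily large binary trees in the Pebble Game model, each with an integer $M_0\ge M_{seq}$, such that*
$$C^*(p,M)\ge(\ln n)^{1-\varepsilon}\,LB(p,M)$$
*for all $p\ge M_0$ and all $M$ with $M_0\le M\le(\ln n)^\delta M_0$.*

*Proof.* Apply Theorem 1 with $\varepsilon/4$, and let $\delta=\varepsilon/(4q)$. We have $LB(p,M)\le2n/M_0$. The ratio $C^*/LB$ is therefore at least
$$\frac{M_0^{1-\varepsilon/4}}{2(\ln n)^{\varepsilon/4}}\ge\frac12(\ln n)^{1-3\varepsilon/4},$$
which is at least $(\ln n)^{1-\varepsilon}$ for large $n$. ∎

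## 5 Scheduling with a memory cap

We now return to arbitrary weights and degrees.

**Theorem 2.** *For every tree, every $p$ and every $M>M_{seq}$, one can compute with $O(n^2\log n)$ operations on real numbers a schedule whose peak memory is at most $M$ and whose makespan satisfies*
$$C_{\max}\le\frac Wp+D+\frac{(1+\ln n)\,A}{\big(\sqrt M-\sqrt{M_{seq}}\big)^2}.$$

### 5.1 Algorithm ParCapped

The algorithm is a list scheduler with static priorities. It stops starting tasks once the running ones occupy a prescribed amount of memory. Its parameters are
$$\kappa=\sqrt{M/M_{seq}}-1,\qquad\theta=\frac{\kappa M_{seq}}{1+\ln n},\qquad\bar x=M_{seq}+\theta\ln n .$$
Let $s_v$ be the number of nodes in the subtree of $v$, and let $\lambda_v=\min\{1,m_v/\theta\}$.

From the leaves up, define three functions of $x\ge0$:
$$E_v(0)=m_v,\qquad E_v(x)=\sum_{c\text{ child of }v}\Phi_c(x)\quad(x>0),$$
$$\Psi_v(x)=\max_{0\le y\le x}\big(E_v(y)-\lambda_v(x-y)\big),\qquad\Phi_v(x)=\min\{f_v,\Psi_v(x)\}.$$
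Informally, $\Psi_v(x)$ and $\Phi_v(x)$ estimate the memory to which the subtree of $v$ can be reduced with an allowance $x$, when $v$ is running and waiting respectively.

By induction, these functions are nonnegative and nonincreasing, and $E_v$ is continuous except for a possible drop just after $0$. The maximum is therefore attained. The definitions give
$$\Psi_v(0)=m_v,\qquad\Phi_v(0)=f_v,\qquad\Psi_v\ge\sum_c\Phi_c, \tag{4}$$
$$0\le\Psi_v(x)-\Psi_v(y)\le\lambda_v(y-x)\qquad(0\le x\le y). \tag{5}$$

The *key* $\pi(v)$ is the largest $x\in[0,\bar x]$ such that $\Psi_v(x)\ge f_v$. Thus $\Phi_v=f_v$ on $[0,\pi(v)]$. If $\pi(v)<\bar x$, then also $\Phi_v=\Psi_v$ on $[\pi(v),\bar x]$. A task is *waiting* if it is ready but has not started.

> **Algorithm 1: ParCapped$(T,p,M)$**
>
> 1. Compute $M_{seq}$ and the keys.
> 2. At time $0$ and after each completion, repeatedly start a waiting task of smallest key, as long as a processor is idle and the tasks already running have $\sum m_v<\kappa\theta$.

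### 5.2 Analysis

**Complexity.** The value $M_{seq}$ is computed in time $O(n^2)$ [12, 15]. All the functions are piecewise linear, and $\Psi_v$ is obtained by one scan of $E_v$. It departs from $E_v$ only along lines of slope $-\lambda_v$, which start at $0$ or at a breakpoint. A line of the second kind cannot rejoin $E_v$ before the next breakpoint, so it does not increase the number of breakpoints. The initial line and the minimum with $f_v$ add at most one each. Hence $\Phi_v$ has $O(s_v)$ pieces, and all keys are found with $O(n^2\log n)$ operations. The list scheduling itself takes $O(n\log n)$.

**Memory.** We first compare the functions $\Psi_v$ with sequential executions. We view such an execution as a sequence of states, one during and one just after each task.

**Lemma 5.** *Let $x\ge0$ and $0<\xi\le\theta$, and suppose that $\ell:=\Psi_v(x)-\xi s_v>0$. Every sequential execution of the subtree of $v$ has a state whose memory is at least*
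$$\ell+x-\theta\ln(\theta/\xi),$$
*and up to and including which the memory is never below $\ell$.*

*Proof.* We use induction on $s_v$. Let $y$ attain the maximum that defines $\Psi_v(x)$. Set
$$\xi'=\begin{cases}\xi&\text{if }m_v\ge\theta,\\ \xi+\lambda_v(x-y)/s_v&\text{if }m_v<\theta,\end{cases}\qquad \ell'=E_v(y)-\xi's_v,\qquad\Delta=y-\theta\ln(\theta/\xi').$$
We claim that
$$\xi'\le\theta,\qquad\ell'\ge\ell,\qquad\ell'+\Delta\ge\ell+x-\theta\ln(\theta/\xi). \tag{6}$$
If $m_v\ge\theta$, then $\ell'=\ell+x-y$ and (6) is immediate. If $m_v<\theta$, then $\ell'=\ell>0$, so $\xi's_v<E_v(y)\le m_v<\theta$. In this case
$$\ln\frac{\xi'}{\xi}\ge\frac{\xi'-\xi}{\xi'}=\frac{\lambda_v(x-y)}{\xi's_v}\ge\frac{\lambda_v(x-y)}{m_v}=\frac{x-y}\theta,$$
which proves (6). It now suffices to find a state with memory at least $\ell'+\Delta$, up to which the memory is never below $\ell'$.

In the first state $v$ is running, and the memory is $m_v\ge\ell'$. If $y=0$, then $\Delta\le0$ and this state is the one we need.

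If $y>0$, give each child $c$ the *floor* $\ell_c=\Phi_c(y)-\xi's_c$. The floors sum to at least $\ell'>0$. Just after $v$, the subtree of $c$ holds memory $f_c\ge\ell_c$, and at the end it holds nothing. So some child subtree eventually falls below its floor. Let $c$ be the first to do so; then $\ell_c>0$.

Since $\Psi_c(y)-\xi's_c\ge\ell_c$, the induction hypothesis applies to $(c,y,\xi')$. It shows that the subtree of $c$ holds at least $\ell_c+\Delta$ in some state before its fall. Until that fall, every child subtree is at or above its floor. This state has the required properties. ∎

Take $\xi=\theta/n$ and $x=\bar x$. If $\ell$ were positive, every sequential execution of the subtree of $v$ would use more than $M_{seq}$. This is impossible, since we may restrict an optimal traversal of the whole tree to that subtree. Hence, for all $v$,
$$\Psi_v(\bar x)\le\theta s_v/n. \tag{7}$$

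During the execution of ParCapped, consider the potential
$$V(x)=\sum_{v\text{ waiting}}\Phi_v(x)+\sum_{v\text{ running}}\Psi_v(x).$$
By (4), $V(0)$ is the memory in use. The waiting and running tasks have disjoint subtrees, so (7) gives $V(\bar x)\le\theta$ at all times. We prove the invariant
$$V(x)\le\theta+(1+\kappa)(\bar x-x)\qquad(0\le x\le\bar x). \tag{8}$$
It holds initially by (5) and (7), applied to the root. A completion does not increase $V$, by (4).

Suppose that a task $u$ starts, and let $y=\pi(u)$. If $y<\bar x$, then $V$ does not change on $[y,\bar x]$. If $y=\bar x$, then $V(y)\le\theta$. In both cases (8) still holds on $[y,\bar x]$.

Now let $x<y$. Every waiting task has key at least $y$, so it contributes equally to $V(x)$ and $V(y)$. The running tasks other than $u$ have $\sum\lambda_v\le\sum m_v/\theta<\kappa$, and $\lambda_u\le1$. By (5),
$$V(x)\le V(y)+(1+\kappa)(y-x),$$
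so (8) holds at $x$ too.

Taking $x=0$ in (8), the peak memory is at most
$$\theta+(1+\kappa)\bar x\le(1+\kappa)\big(M_{seq}+\theta(1+\ln n)\big)=(1+\kappa)^2M_{seq}=M .$$

**Makespan.** We follow Graham's argument [11]. At each instant before the end of the schedule, at least one of the following holds.

- All processors are busy. Such instants have total length at most $W/p$.
- The running tasks have $\sum m_v\ge\kappa\theta$. Such instants have total length at most $A/(\kappa\theta)$.
- No task is waiting. Then some task on the path from the root to the last finishing task is running, so such instants have total length at most $D$.

Since $\kappa\theta=(\sqrt M-\sqrt{M_{seq}})^2/(1+\ln n)$, Theorem 2 follows. ∎

### 5.3 Consequences for both objectives

For $\beta>1$, let $\mathrm{Loss}_\beta(n)$ be the supremum of $C^*(p,M)/LB(p,M)$ over all weighted trees with at most $n$ nodes, all $p$, and all $M\ge\beta M_{seq}$.

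**Corollary 2.** *If $0<\varepsilon\le1$ and $M\ge(1+\varepsilon)M_{seq}$, then ParCapped respects the cap $M$ and has makespan at most*
$$\Big(2+\frac{16(1+\ln n)}{\varepsilon^2}\Big)LB(p,M).$$
*Moreover, for every fixed $\beta>1$,*
$$(\log n)^{1-o(1)}\le\mathrm{Loss}_\beta(n)\le O(\log n).$$

*Proof.* On $[0,1]$ we have $1-(1+\varepsilon)^{-1/2}\ge\varepsilon/4$. Thus $(\sqrt M-\sqrt{M_{seq}})^2\ge\varepsilon^2M/16$, and Theorem 2 gives both upper bounds.

For the lower bound, use Corollary 1 with $M=\beta M_0$. By Lemma 1, the logarithms of the sizes of consecutive trees in its family differ by a bounded factor. So $\mathrm{Loss}_\beta(n)=\Omega((\log n)^{1-\varepsilon})$ for every fixed $\varepsilon>0$. ∎

Theorem 2 also limits the reach of the impossibility result of [17]. In the Pebble Game model, for any $\varepsilon>0$, the cap
$$M=\Big(\sqrt{M_{seq}}+\sqrt{2p(1+\ln n)/\varepsilon}\Big)^2$$
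gives a makespan of at most $(1+\varepsilon)n/p+D$. For fixed $\varepsilon$, on unit-weight trees with $p\log n=o(M_{seq})$, one schedule is therefore within $2+\varepsilon$ of the optimal makespan and within $1+o(1)$ of the optimal memory.

## 6 Conclusion

When the cap exceeds the sequential memory by a fixed factor greater than one, work, critical path and area predict the optimal makespan of a task tree within a logarithmic factor. A list scheduling algorithm achieves this without exceeding the cap. The exponent of the logarithm cannot be lowered, even for binary trees with unit weights. Guaranteeing a constant loss requires at least a polylogarithmic factor of spare memory.

The lower bound is asymptotic: its trees are very large and the exponent $\delta$ is small. It concerns the existence of schedules, so it does not exclude a better approximation ratio measured against $C^*(p,M)$ itself. It does show that a ratio $(\log n)^{1-\varepsilon}$ would need a stronger lower bound than $LB$. Two questions remain: whether such a ratio can be achieved in polynomial time, and exactly how much spare memory makes the loss constant.
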